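# On the most probable best subset of principal components under an elliptical regression vector

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones and Artemiou (2020) compared the correlations of a response with two principal components of a Hilbertian predictor. We determine how far such comparisons extend to a choice among all components. We work with population components, under the conditional independence model and the linearity condition, with a centred, nondegenerate elliptical regression vector. Let $\sigma_k^2$ be the $k$th eigenvalue multiplied by the dispersion of the regression vector along the $k$th eigenvector. If $\sigma_1^2$ is at least four times every other $\sigma_k^2$, no component is more likely than the first to be the best. With any smaller factor, the second can be arbitrarily many times more likely to be the best, even when every pairwise comparison favours the earlier component. The factor needed to guarantee that the first $m$ components form a most probable best subset is asymptotic to $16m^2/\pi^2$. For every $m$, an arcsine condition on the gaps separates bounded from unbounded odds against this subset, apart from a boundary case left open for $m\ge2$.

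**Keywords** principal components regression · hilbertian random variables · elliptical distributions · best subset · plank theorems

## 1 Introduction

Principal components regression keeps the first few components of a predictor and discards the rest. The response plays no part in this choice, and its merits have long been disputed; see Cox (1968) and Cook (2007). Hall and Yang (2010) gave a minimax justification for the conventional subset. Li (2007) suggested a probabilistic one, which we paraphrase.

**Conjecture 1** When the covariance of the predictor and the regression vector are drawn independently at random, the component most strongly correlated with the response tends to be the first.

Artemiou and Li (2009, 2013) and Ni (2011) proved pairwise versions under symmetry assumptions: of two given components, the earlier is more likely to have the larger squared correlation. Jones et al. (2020) and Jones and Artemiou (2021) treated kernel principal components under unitary invariance. An infinite-dimensional space carries no nontrivial spherical distribution, so Jones and Artemiou (2020) introduced elliptical regression vectors. They computed the pairwise probability and gave a variance condition for it to exceed $1/2$.

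Conjecture 1, however, concerns all the components at once, as does the choice of a subset. In this paper we ask when, in the elliptical model, the first $m$ components are at least as likely as any other $m$ to be the best subset. To our knowledge, this has not been studied when the coordinates of the regression vector are correlated.

It turns out that the pairwise conditions do not suffice and that a gap is needed. Suppose that $\sigma_l\le\tau_i\sigma_i$ whenever $i\le m<l$, with $\sigma_k$ as in the abstract. The critical gaps are given by

$$\sum_{i=1}^m\arcsin(2\tau_i)=\frac{\pi}{2}.$$

Above this value, we construct Gaussian linear models in which another subset is arbitrarily many times more likely to be the best. Below it, the ratio is bounded over all models satisfying our assumptions. The bound is at most one if $m=1$, if $\sum\tau_i\le1/5$, or if all the $\tau_i$ are small enough given the distance from the critical value.

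The proofs use two ideas from discrete geometry: the plank argument of Bang (1951), and the merging argument with which Jiang and Polyanskii (2017) proved Fejes Tóth's zone conjecture. Kunisky (2026) connected zones with minima of correlated Gaussian variables and conjectured a volumetric zone theorem. We do not use that conjecture. The estimate we need must hold jointly with a constraint on the trailing components, and we prove it directly (Lemma 3).

Section 2 recalls the model and the pairwise theory. Section 3 states the lemmas and theorems, and Section 4 discusses what remains open. Tools are collected in Appendix A and proofs in Appendix B.

*Remark 1* Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space. The predictor is $X$, the regression vector is $g$, and the response $Y$ is real. The covariance operator $\mathbf\Gamma$ of $X$ is fixed, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $(\phi_k)$. For random $\mathbf\Gamma$ independent of $g$, the results apply conditionally on $\mathbf\Gamma$. The letter $N$, with or without subscripts, denotes a standard normal variable, and $G(t)=\mathbb P(|N|\le t)$. Standard Gaussian measure on $\mathbb R^n$ is $\gamma$.

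## 2 Review of previous results

We use the model of Jones and Artemiou (2020, Theorem 6), with $g$ centred and nondegenerate.

**Assumption 1**

1. *$\mathbb E(X)=0$, $\mathrm{Var}(X)=\mathbf\Gamma$ and $g\perp\!\!\!\perp X$.*
2. *$Y\perp\!\!\!\perp X\mid(\langle g,X\rangle,g)$.*
3. *Almost surely, $\mathrm{Var}(Y\mid g)<\infty$ and $\mathrm{Cov}(Y,\langle g,X\rangle\mid g)\ne0$.*
4. *For each $f\in\mathcal H$, $\mathbb E(\langle f,X\rangle\mid\langle g,X\rangle,g)=c(f,g)\langle g,X\rangle$ for some scalar $c(f,g)$.*

**Assumption 2** *The characteristic function of $g$ at $f$ depends only on $\langle f,\Psi f\rangle$, where $\Psi$ is a positive, injective, nuclear operator.*

Put

$$\rho_k=\mathrm{Corr}^2(Y,\langle\phi_k,X\rangle\mid g),\qquad \psi_k=\langle\phi_k,\Psi\phi_k\rangle,\qquad \sigma_k^2=\lambda_k\psi_k .$$

The first result is due to Ni (2011) for linear models and to Artemiou and Li (2013) in general.

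**Theorem 1** *Suppose that Assumption 1 holds in a finite-dimensional space and that $g$ is spherical. Then $\mathbb P(\rho_i>\rho_j)=\frac2\pi\arctan\sqrt{\lambda_i/\lambda_j}$ for $i<j$.*

Jones and Artemiou (2020) obtained an elliptical counterpart from a noncentral Cauchy law. Its qualitative content is as follows.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. Then $\mathbb P(\rho_i>\rho_j)>1/2$ if and only if $\sigma_i>\sigma_j$.*

*Remark 2* The manuscript version of that paper inverts a ratio of coordinates, so that its condition (4) reads $\lambda_i/\psi_i>\lambda_j/\psi_j$. We therefore include a short proof of Theorem 2. The examples in Theorem 4 satisfy both forms of the condition.

The components are uncorrelated, so the squared multiple correlation of $Y$ with those indexed by $T$ is $\sum_{k\in T}\rho_k$. The *best subset* of size $m$ thus indexes the $m$ largest $\rho_k$. For $|T|=m$, write

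$$p(T)=\mathbb P\Big(\min_{k\in T}\rho_k>\sup_{k\notin T}\rho_k\Big),\qquad S=S_m=\{1,\dots,m\}.$$

*Remark 3* If $\Psi$ is diagonal in the basis $(\phi_k)$ and $(\sigma_k)$ is nonincreasing, a standard argument gives $p(S)\ge p(T)$. By Lemma 1 below, we are then ranking positive variables with density proportional to $\exp(-\sum y_k^2/2\sigma_k^2)$. Exchanging the coordinates in $T\setminus S$ with those in $S\setminus T$ maps the event for $T$ into the event for $S$ without decreasing the density. So the phenomena below come entirely from correlations between the coordinates of $g$.

## 3 Main Results

We begin with three lemmas. The first reduces the problem to finite-dimensional Gaussian geometry.

**Lemma 1** *Suppose that Assumptions 1 and 2 hold. For each $n$, take $v_1,\dots,v_n\in\mathbb R^n$ with $\langle v_k,v_l\rangle=\sqrt{\lambda_k\lambda_l}\,\langle\phi_k,\Psi\phi_l\rangle$. These vectors are linearly independent, and $\|v_k\|=\sigma_k$. The ranking of $\rho_1,\dots,\rho_n$ has the same law as that of $|\langle v_1,x\rangle|,\dots,|\langle v_n,x\rangle|$ under $\gamma$. Moreover, $p(T)=\lim_{n\to\infty}\gamma(B_T)$, where*

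$$B_T=\Big\{x\in\mathbb R^n:\ \min_{k\in T}|\langle v_k,x\rangle|>\max_{k\notin T}|\langle v_k,x\rangle|\Big\}.$$

**Definition 1** Let $\tau=(\tau_1,\dots,\tau_m)$ with $0<\tau_1\le\dots\le\tau_m$. A model *has gaps $\tau$* if $\sigma_l\le\tau_i\sigma_i$ whenever $i\le m<l$. We put

$$A(\tau)=\sum_{i=1}^m\arcsin(2\tau_i),$$

with $A(\tau)=\infty$ if $\tau_m>1/2$.

In a model with gaps $\tau$, a common rescaling of the $v_k$ gives

$$\|v_i\|\ge1/\tau_i\quad(i\le m),\qquad \|v_l\|\le1\quad(m<l\le n).\tag{1}$$

The next two lemmas hold for any linearly independent vectors satisfying (1), with $n>m$. Put

$$u_k=v_k/\|v_k\|,\qquad h(x)=\max_{l>m}|\langle v_l,x\rangle|,\qquad F(r)=\gamma\{h\le r\}.$$

Then $h$ is a 1-Lipschitz seminorm. We compare both $\gamma(B_T)$ and $\gamma(B_S)$ with $F$, which avoids any dependence on the number of trailing components.

**Lemma 2** *Let $|T|=m$, $k=|T\setminus S|\ge1$ and $i\in S\setminus T$. For every $r_0\ge0$,*

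$$\gamma(B_T)\le\frac65\,\tau_i\Big[r_0F(r_0+1)+k\,\mathbb E\Big(\sqrt{2+N^2}\,F(|N|+1)\,\mathbf 1_{|N|>r_0}\Big)\Big].$$

**Lemma 3**

*(a) If $\sum\tau_i\le1/5$, then $F(r)\le\gamma(B_S)\exp(r/5+r^2/32)$ for all $r>0$.*

*(b) Let $0<\varepsilon<\pi/2$. There are $a\in(0,1)$ and $C_0<\infty$, depending only on $\varepsilon$, such that $A(\tau)\le\pi/2-\varepsilon$ implies*

$$F(r)\le C_0\,\gamma(B_S)\,e^{ar^2/2}\quad\text{for all } r>0 .$$

We now give the main results, starting with the case $m=1$ of Conjecture 1.

**Theorem 3** *Let $j\ge2$ and $\omega_l=\langle\phi_1,\Psi\phi_l\rangle/\sqrt{\psi_1\psi_l}$. Suppose:*

1. *Assumptions 1 and 2 hold*
2. *$\sigma_1\ge\sigma_j+\sup_{l\ge2}|\omega_l|\sigma_l$.*

*Then $p(\{1\})\ge p(\{j\})$. In particular, under Assumptions 1 and 2, this holds for every $j$ when $\sigma_1^2\ge4\sup_{l\ge2}\sigma_l^2$.*

The next theorem shows that the factor four is optimal, and gives a lower bound on the gaps needed for every $m$.

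**Theorem 4** *Suppose that $A(\tau)>\pi/2$, and let $\Lambda<\infty$. There is a model $Y=\langle g,X\rangle+N$, with $g$, $X$ and $N$ independent and Gaussian, such that:*

1. *Assumptions 1 and 2 hold, and the model has gaps $\tau$*
2. *the sequences $(\lambda_k)$, $(\lambda_k\psi_k)$ and $(\lambda_k/\psi_k)$ are strictly decreasing, and $\psi_1=\dots=\psi_{2m}=1$*
3. *$\mathbb P(\rho_i>\rho_j)>1/2$ for all $i<j$*
4. *$p(\{m+1,\dots,2m\})>\Lambda\,p(S)$.*

For example, we can have $\lambda_1\ge3.99\lambda_2$ and $\psi_1=\psi_2$ while the second component is a million times more likely than the first to be the best. Below the critical value, such behaviour is limited.

**Theorem 5** *Suppose:*

1. *Assumptions 1 and 2 hold*
2. *the model has gaps $\tau$*
3. *$|T|=m$ and $T\ne S$.*

*Then the following hold.*

*(a) If $\sum\tau_i\le1/5$, then $p(T)\le\frac45\,p(S)$.*

*(b) If $A(\tau)\le\pi/2-\varepsilon$ with $\varepsilon>0$, then $p(T)\le C\,\tau_m^{\eta}\,p(S)$, where $C$ and $\eta$ are positive constants depending only on $\varepsilon$.*

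The constants in (b) do not depend on $m$, and this gives the sharp asymptotic gap.

**Corollary 1** *Let $\kappa_m$ be the infimum of those $\kappa>0$ for which Assumptions 1 and 2, together with*

$$\min_{i\le m}\sigma_i^2\ge\kappa\,\sup_{l>m}\sigma_l^2,$$

*imply $p(S)\ge p(T)$ for every $T$ of size $m$. Then*

$$\kappa_1=4,\qquad \frac{4}{\sin^2(\pi/2m)}\le\kappa_m\le25m^2,\qquad \lim_{m\to\infty}\frac{\kappa_m}{m^2}=\frac{16}{\pi^2}.$$

The critical condition has a geometric reading. The $i$th component loses in a zone around the hyperplane $u_i^\perp$, and zones can be arranged to cover the sphere exactly when their half-widths sum to at least $\pi/2$. This accounts for the arcsines. The factor two arises because correlated trailing components grow as one moves in a direction that favours the leading ones.

The examples of Theorem 4 use many trailing components of similar size. For slowly decaying spectra, a simpler construction works with all the $\lambda_k$ and $\psi_k$ prescribed.

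**Theorem 6** *Suppose:*

1. *$(\lambda_k)$ and $(\psi_k)$ are positive and summable, and $(\lambda_k)$ is nonincreasing*
2. *$\sigma_{k+1}/\sigma_k\to1$.*

*Then there is a Gaussian linear model with these $\lambda_k$ and $\psi_k$, satisfying Assumptions 1 and 2, in which*

$$p(S_m)\Big/\sup_{|T|=m}p(T)\longrightarrow0\qquad(m\to\infty).$$

This covers $\lambda_k=\psi_k=\pi^{-2}(k-\frac12)^{-2}$, the values for the Brownian motions simulated by Jones and Artemiou (2020). If $g$ is itself a Brownian motion, Remark 3 shows that $S_m$ is a most probable best subset for every $m$. Changing only the correlations between its coordinates can make this false for all large $m$.

## 4 Discussion

Under Assumptions 1 and 2, any strict decrease of the $\sigma_k$ makes all pairwise comparisons favour the earlier component. A guarantee about the best component that holds for all correlations of $g$ needs a factor of four. A guarantee about the best $m$ components needs a factor of order $m^2$. These are the limits to which the elliptical result of Jones and Artemiou (2020) can be extended in this direction.

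Our examples fix $\mathbf\Gamma$, so they do not contradict Conjecture 1 for a uniformly oriented covariance matrix. They also concern relative probabilities: in the construction for Theorem 4, both subsets are unlikely to be the best.

Two questions remain for $m\ge2$. We have not settled the boundary case $A(\tau)=\pi/2$. Nor have we shown that $p(T)\le p(S)$ throughout the region $A(\tau)<\pi/2$. That would give $\kappa_m=4/\sin^2(\pi/2m)$ for every $m$.

## A Essential Definitions

**Definition 2** Let $K\subset\mathbb R^n$ be closed, convex and symmetric, and let $u$ be a unit vector. The *section function* $K_u(t)$ is the standard Gaussian measure, in $u^\perp$, of $\{y\in u^\perp:y+tu\in K\}$.

The section function is even. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). It is therefore nonincreasing in $|t|$. We use three consequences. First, for $t>0$,

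$$K_u(t)\,G(t)\le\gamma\big(K\cap\{|\langle u,x\rangle|\le t\}\big)\le K_u(0)\,G(t).\tag{2}$$

Second, if $\gamma(K)>0$, then

$$\text{under }\gamma(\cdot\mid K),\quad |\langle u,x\rangle|\text{ is stochastically no larger than }|N|.\tag{3}$$

This is the inequality of Khatri (1967) and Šidák (1967).

Third, let $M$ be the maximum of some of the functions $|\langle v_l,x\rangle|$, including the one with $l=j$, and put $F_M(r)=\gamma\{M\le r\}$. Given $\langle u_j,x\rangle=t$, the event $M=|\langle v_j,x\rangle|$ is the event $M\le\|v_j\||t|$. The left inequality in (2) therefore gives, for $r_0\ge0$,

$$\gamma\big\{M=|\langle v_j,x\rangle|,\ |\langle u_j,x\rangle|>r_0\big\}\le\mathbb E\left(\frac{F_M(\|v_j\||N|)}{G(|N|)}\,\mathbf 1_{|N|>r_0}\right).\tag{4}$$

**Definition 3** Let $w_1,\dots,w_s\in\mathbb R^n$. For each $x$, let $w(x)$ be a signed sum $\sum_q\pm w_q$ that maximises $\|x+w(x)\|$, with ties broken in a fixed order. The *Bang map* of these vectors is $\Theta(x)=x+w(x)$.

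The choice of signs is that of Bang (1951), in the form given by Bognár (1961). Ball (1992) used Bang's lemma for volume estimates.

**Lemma 4** *Suppose that all the signed sums have norm at most $R$, and let $V(x)=\sum_q|\langle w_q,x\rangle|$. Then:*

1. *$|\langle w_q,\Theta x\rangle|\ge\|w_q\|^2$ for all $q$ and $x$*
2. *$\langle\Theta x-\Theta y,x-y\rangle\ge\|x-y\|^2$ for all $x$ and $y$*
3. *$\gamma(\Theta E)\ge e^{-R^2/2}\int_Ee^{-V}d\gamma$ for every Borel set $E$.*

The last lemma is the merging step of Jiang and Polyanskii (2017, Lemma 4 and the proof of Theorem 1). Their argument is reproduced in Appendix B.

**Lemma 5** *Let $u_1,\dots,u_m$ be unit vectors, and let $\alpha_1,\dots,\alpha_m>0$ have sum $\beta<\pi/2$. There are unit vectors $e_1,\dots,e_s$ and positive numbers $\beta_1,\dots,\beta_s$ with sum $\beta$ such that:*

1. *$\|\sum_q\pm(\sin\beta_q)e_q\|\le\sin\beta$ for all choices of signs*
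2. *for each $i$ there is a $q$ such that the lines spanned by $u_i$ and $e_q$ meet at an angle of at most $\beta_q-\alpha_i$.*

## B Proofs

*Proof (Lemma 1)* We first repeat the calculation of Jones and Artemiou (2020). Taking covariances with $\langle g,X\rangle$ in part 4 of Assumption 1 gives $c(\phi_k,g)=\lambda_k\langle\phi_k,g\rangle/\langle g,\mathbf\Gamma g\rangle$. By conditional independence,

$$\mathrm{Cov}(Y,\langle\phi_k,X\rangle\mid g)=c(\phi_k,g)\,\mathrm{Cov}(Y,\langle g,X\rangle\mid g).$$

Hence $\rho_k$ equals $\lambda_k\langle\phi_k,g\rangle^2$ times a positive factor that does not depend on $k$.

Let $g^{(n)}$ be the vector of the first $n$ coordinates of $g$, and let $\Psi_n$ be the corresponding block of $\Psi$. This block is positive definite, and $\Psi_n^{-1/2}g^{(n)}$ is spherical. Given that it is nonzero, its direction is uniform. It follows that $\mathbb P(g^{(n)}=0)=\mathbb P(\langle\phi_1,g\rangle=0)$ for every $n$. Letting $n\to\infty$, this common value is $\mathbb P(g=0)$, which is zero by part 3 of Assumption 1. Rankings depend only on the direction, so $\Psi_n^{-1/2}g^{(n)}$ may be replaced by a standard Gaussian vector.

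Almost surely, the $\rho_k$ are positive, distinct and tend to zero. So the best subset among the first $n$ components is eventually the best subset overall, and dominated convergence finishes the proof. □

*Proof (Theorem 2)* The variables $\langle v_i-v_j,x\rangle$ and $\langle v_i+v_j,x\rangle$ are centred and jointly normal, with covariance $\sigma_i^2-\sigma_j^2$. Their product, $\langle v_i,x\rangle^2-\langle v_j,x\rangle^2$, is positive with probability greater than $1/2$ exactly when this covariance is positive. Now apply Lemma 1. □

*Proof (Lemma 2)* Let $M=\max(h,|\langle v_i,x\rangle|)$. On $B_T$, this maximum is attained at some $j\in T\setminus S$. Since $\|v_j\|\le1$, we then have $|\langle u_j,x\rangle|\ge M$. By (4),

$$\gamma(B_T)\le F_M(r_0)+k\,\mathbb E\left(\frac{F_M(|N|)}{G(|N|)}\mathbf 1_{|N|>r_0}\right).\tag{5}$$

Fix $t>0$ and let $K=\{h\le t\}$. By (1) and (2), $F_M(t)\le K_{u_i}(0)\,G(\tau_it)$. Since $h$ is 1-Lipschitz, $K_{u_i}(0)\,G(1)\le F(t+1)$. Therefore

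$$F_M(t)\le\frac{\sqrt{2/\pi}}{G(1)}\,\tau_i\,t\,F(t+1)\le\frac65\,\tau_i\,t\,F(t+1),$$

and also $F_M(0)=0$. Comparing a square with its inscribed disc gives $G(t)^2\ge1-e^{-t^2/2}\ge t^2/(2+t^2)$. Thus $t/G(t)\le\sqrt{2+t^2}$. Substitute these bounds into (5). □

*Proof (Lemma 4)* Let $\epsilon_q$ be the sign of $w_q$ in $w(x)$. Maximality gives $\|\Theta x-2\epsilon_qw_q\|^2\le\|\Theta x\|^2$, which implies part 1.

Adding $\|x+w(x)\|^2\ge\|x+w(y)\|^2$ to the same inequality with $x$ and $y$ exchanged gives $\langle w(x)-w(y),x-y\rangle\ge0$. This proves part 2.

In particular, $\Theta$ is injective. It is a translation on each piece of a finite Borel partition, so

$$\gamma(\Theta E)=\int_E\exp\big(-\langle x,w(x)\rangle-\|w(x)\|^2/2\big)\,d\gamma(x).$$

Part 3 follows. □

*Proof (Lemma 5)* Start with $e_i=u_i$ and $\beta_i=\alpha_i$, so that part 2 holds. Write $w_q=(\sin\beta_q)e_q$ and $\beta_I=\sum_{q\in I}\beta_q$.

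If part 1 fails, change signs so that it fails with all signs positive. Take a minimal set $I$ for which $w=\sum_{q\in I}w_q$ has norm greater than $\sin\beta_I$. Then $|I|\ge2$. Let $q\in I$ and $\beta'=\beta_I-\beta_q$. If the angle between $w$ and $e_q$ exceeded $\beta'$, we would have

$$\|w-w_q\|^2>(\|w\|-\sin\beta_q\cos\beta')^2+\sin^2\beta_q\sin^2\beta'\ge\sin^2\beta',$$

where the last step uses $\|w\|>\sin\beta_q\cos\beta'+\cos\beta_q\sin\beta'$. This contradicts the minimality of $I$.

Now replace the pairs $(e_q,\beta_q)$, $q\in I$, by the single pair $(w/\|w\|,\beta_I)$. The triangle inequality for angles preserves part 2. The number of pairs has decreased, so the procedure terminates. □

*Proof (Lemma 3)* Ties are null events, so the weak form of the inequality defining $B_S$ suffices throughout.

**(a)** Let $K=\{h\le r\}$ and $R=r/4$. Take the Bang map of the vectors $w_i=\tau_i(r+R)u_i$, $i\le m$. Their lengths sum to at most $R$. For $x\in K$, part 1 of Lemma 4 and (1) give

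$$|\langle v_i,\Theta x\rangle|\ge r+R\ge h(\Theta x)\qquad(i\le m).$$

Hence $\gamma(B_S)\ge\gamma(\Theta K)$. By (3), the mean of $V$ under $\gamma(\cdot\mid K)$ is at most $R\sqrt{2/\pi}\le r/5$. Part 3 of Lemma 4 and Jensen's inequality give $\gamma(\Theta K)\ge F(r)\exp(-r/5-r^2/32)$.

**(b)** *Step 1: constants.* Put

$$\mu=\frac{\pi/2-\varepsilon/2}{\pi/2-\varepsilon},\qquad \alpha_i=\mu\arcsin(2\tau_i).$$

Then $\beta=\sum\alpha_i\le\pi/2-\varepsilon/2$. On $(0,\pi/2-\varepsilon]$, the function $\sin(\mu t)/\sin t$ is continuous, exceeds one, and tends to $\mu>1$ at zero. Its infimum therefore exceeds one. So there is a $\theta\in(0,1)$, depending only on $\varepsilon$, with

$$\sin\alpha_i\ge(1+1/\theta)\,\tau_i\qquad(i\le m).\tag{6}$$

Fix $a\in(\theta^2,1)$. For $r>0$, write $R=\theta r$ and $D=R(1-\cos(\varepsilon/2))$. Choose $r_1>0$, depending only on $\varepsilon$, such that for all $r\ge r_1$,

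$$3\pi R\,e^{-D^2/8+r+1/2}\le\tfrac14,\qquad \tfrac12e^{-6R-R^2/2}\ge e^{-ar^2/2}.\tag{7}$$

The function $F(t)e^{-at^2/2}$ is positive and upper semicontinuous on $[r_1,\infty)$, and it vanishes at infinity. From now on, let $r$ be a point of this interval at which it is largest. Then

$$F(r+1)\le e^{r+1/2}F(r).\tag{8}$$

Using the monotonicity of $F$ for $t<r_1$, we also have

$$F(t)e^{-at^2/2}\le e^{ar_1^2/2}\,F(r)e^{-ar^2/2}\qquad(t>0).$$

It is therefore enough to prove that $\gamma(B_S)\ge F(r)e^{-ar^2/2}$.

*Step 2: the exceptional sets.* Apply Lemma 5 to the $u_i$ and $\alpha_i$, $i\le m$. Let $\Theta$ be the Bang map of the vectors $w_q=R(\sin\beta_q)e_q$. It moves each point by at most $R\sin\beta\le R-D$. Put $K=\{h\le r\}$ and

$$E_i=\{x:\ |\langle u_i,\Theta x\rangle|<R\sin\alpha_i\}.$$

We show that these sets cover little of $K$.

By part 2 of Lemma 4, $\langle u_i,\Theta(x+tu_i)-\Theta x\rangle\ge t$ for $t>0$. So $E_i$ meets each line parallel to $u_i$ in a set of length at most $2R\alpha_i$.

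Take $q$ as in part 2 of Lemma 5, and let $\vartheta\le\beta_q-\alpha_i$ be the angle there. Let $P$ be the orthogonal projection onto the span of $u_i$ and $e_q$. We claim that

$$\|Px\|\ge D\qquad(x\in E_i).\tag{9}$$

Indeed, write $|\langle u_i,\Theta x\rangle|=R\sin\vartheta'$ with $0\le\vartheta'<\alpha_i$. If $\|P\Theta x\|\le R$, the part of $P\Theta x$ orthogonal to $u_i$ has length at most $R\cos\vartheta'$. Then

$$|\langle e_q,\Theta x\rangle|\le R\sin(\vartheta+\vartheta')<R\sin\beta_q,$$

contrary to part 1 of Lemma 4. So $\|P\Theta x\|>R$, and (9) follows.

*Step 3: their measure.* Let $\zeta$ be the standard normal density and let $\chi(t)=\min(1,\max(0,r+1-t))$. Fix $y\perp u_i$ and consider

$$f(t)=\zeta(t)\,\chi(h(y+tu_i)).$$

This function is Lipschitz and vanishes at $\pm\infty$. Almost everywhere,

$$|f'(t)|\le(1+|t|)\,\zeta(t)\,\mathbf 1\{h(y+tu_i)\le r+1\}.$$

Suppose that $y+t_0u_i\in K\cap E_i$, so that $\zeta(t_0)=f(t_0)$. Integrate $f'$ along the half-line from $t_0$ on which $|t|$ increases. On that half-line, $\|P(y+tu_i)\|^2=\|Py\|^2+t^2\ge D^2$ by (9). Hence

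$$\zeta(t_0)\le\int_{\mathbb R}(1+|t|)\,\zeta(t)\,\mathbf 1\{h(y+tu_i)\le r+1,\ \|P(y+tu_i)\|\ge D\}\,dt .$$

The admissible $t_0$ form a set of length at most $2R\alpha_i$. Integrating over them, and then over $y$, gives

$$\gamma(K\cap E_i)\le2R\alpha_i\int_{\{h\le r+1\}}(1+|\langle u_i,x\rangle|)\,\mathbf 1\{\|Px\|\ge D\}\,d\gamma .$$

Now apply (3) under $\gamma(\cdot\mid h\le r+1)$. The variable $1+|\langle u_i,x\rangle|$ has second moment at most $4$. Since $P$ has rank at most two, the event $\|Px\|\ge D$ has probability at most $2\,\mathbb P(|N|\ge D/\sqrt2)\le2e^{-D^2/4}$. By the Cauchy–Schwarz inequality, the last integral is at most $3e^{-D^2/8}F(r+1)$. Summing over $i$ and using (7) and (8),

$$\gamma\Big(K\cap\bigcup_iE_i\Big)\le3\pi R\,e^{-D^2/8}F(r+1)\le\tfrac14F(r).$$

*Step 4: conclusion.* By (3), the mean of $V$ under $\gamma(\cdot\mid K)$ is at most $R\beta\sqrt{2/\pi}<3R/2$. Markov's inequality gives $\gamma(K\cap\{V>6R\})\le F(r)/4$. So the set

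$$K'=(K\cap\{V\le6R\})\setminus\bigcup_iE_i$$

has measure at least $F(r)/2$. For $x\in K'$ and $i\le m$, (1) and (6) give

$$|\langle v_i,\Theta x\rangle|\ge\frac{R\sin\alpha_i}{\tau_i}\ge R+r\ge h(\Theta x).$$

By part 3 of Lemma 4 and (7),

$$\gamma(B_S)\ge\gamma(\Theta K')\ge\tfrac12F(r)\,e^{-6R-R^2/2}\ge F(r)\,e^{-ar^2/2}.\qquad□$$

*Proof (Theorem 3)* Use the vectors of Lemma 1, without rescaling, and take $n\ge j$. Let $M=\max_{l\le n}|\langle v_l,x\rangle|$. Write $H(r)$ for the section function of $\{M\le r\}$ in the direction $u_1$, evaluated at zero.

The set $\{M\le r\}$ lies in the slab $|\langle u_1,x\rangle|\le r/\sigma_1$. Since $\sigma_j\le\sigma_1$, (2) gives

$$F_M(\sigma_jt)\le H(\sigma_jt)\,G(\sigma_jt/\sigma_1)\le H(\sigma_jt)\,G(t)\qquad(t>0).$$

By (4) with $r_0=0$, we obtain $\gamma(B_{\{j\}})\le\mathbb E\,H(\sigma_j|N|)$.

On the other hand, let $x=y+tu_1$ with $y\perp u_1$ and $M(y)\le\sigma_j|t|$. For $l\ge2$ we have $\langle v_l,u_1\rangle=\omega_l\sigma_l$, so

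$$|\langle v_l,x\rangle|\le(\sigma_j+|\omega_l|\sigma_l)|t|\le\sigma_1|t|=|\langle v_1,x\rangle|.$$

Ties are null, so $\gamma(B_{\{1\}})\ge\mathbb E\,H(\sigma_j|N|)$. Let $n\to\infty$. The last assertion follows from $|\omega_l|\le1$. □

*Proof (Theorem 4)* We first build a degenerate finite model and then perturb it.

*Step 1: construction.* Since $A(\tau)>\pi/2$, there are $c\in(1,2)$ and $0<t_1<\dots<t_m<1$, with $t_i\le\tau_i$, such that

$$\sum_i\arcsin(\min(1,ct_i))\ge\pi/2 .$$

If $\tau_m\le1/2$, this follows by continuity. Otherwise, choose $t_m>1/2$ and $c$ with $ct_m\ge1$.

Arcs of lengths $2\arcsin(\min(1,ct_i))$, laid end to end, cover a half-circle. Let $u_i\in\mathbb R^2$ be a unit vector perpendicular to the midpoint of the $i$th arc. Then

$$\min_{i\le m}|\langle u_i,z\rangle|/t_i\le c\|z\|\qquad(z\in\mathbb R^2).\tag{10}$$

This planar fan is the extremal configuration of the zone theorem. With equal arcs, it gives the cosine covariance of Kunisky (2026).

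Choose $q\in(0,1)$ with $q^2>c-1$. Choose a finite set $W$ of unit vectors in $\mathbb R^2$ with $\max_{w\in W}\langle w,z\rangle\ge q\|z\|$ for all $z$. Put $s=\sqrt{1-q^2}$, let $L$ be a large integer, and put $d=s\sqrt{2\log L}$.

Let $z$ be standard normal in $\mathbb R^2$. Let $N_0$ and $N_{w,l}$, for $w\in W$ and $l\le L$, be independent of each other and of $z$. With $n=2m+|W|L$, define

$$Z_i=\langle u_i,z\rangle/t_i\quad(i\le m),\qquad Z_{m+1}=\dots=Z_{2m}=N_0,$$

and let $Z_{2m+1},\dots,Z_n$ list the variables $q\langle w,z\rangle+sN_{w,l}$. Every $Z_k$ with $k>m$ has variance one.

*Step 2: the subset $S$.* As $0<c-q^2<1$, we can fix $\epsilon>0$ with $b=(1-\epsilon)/(c-q^2)>1$. For large $L$, the normal tail satisfies $\mathbb P(sN>(1-\epsilon)d)\ge L^{\epsilon-1}$. So, outside an event of probability at most $|W|\exp(-L^\epsilon)$, each $w\in W$ has an $l$ with $sN_{w,l}>(1-\epsilon)d$. In that case,

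$$\max_{k>m}|Z_k|\ge q^2\|z\|+(1-\epsilon)d .$$

By (10), the first $m$ variables can then all reach this level in absolute value only if $\|z\|\ge bd$. Therefore

$$\mathbb P\Big(\min_{i\le m}|Z_i|\ge\max_{k>m}|Z_k|\Big)\le e^{-b^2d^2/2}+|W|\exp(-L^\epsilon).\tag{11}$$

*Step 3: the subset $T=\{m+1,\dots,2m\}$.* Take $L$ so large that $d\ge1/t_1$. Consider the three independent events

$$\|z\|\le1,\qquad \max_{w,l}s|N_{w,l}|\le d+1,\qquad |N_0|>d+2 .$$

Together they imply that $T$ indexes the $m$ largest $|Z_k|$. The first has probability $1-e^{-1/2}>1/3$. By the union bound, the second fails with probability at most $|W|\exp(-\sqrt{2\log L})$. For large $L$, then,

$$\mathbb P\Big(\min_{k\in T}|Z_k|>\max_{k\notin T}|Z_k|\Big)\ge\tfrac13\,\mathbb P(|N|>d+2)=e^{-d^2/2-O(d)}.\tag{12}$$

Since $b>1$ and $d^2=2s^2\log L$, we can fix $L$ so that the bound in (12) exceeds $\Lambda$ times the bound in (11). Here we assume, as we may, that $\Lambda>0$.

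*Step 4: perturbation.* Let $Q$ be the correlation matrix of $(Z_1,\dots,Z_n)$, and let $0<\delta<1/(n+1)$. In the basis $(\phi_k)$, take $\Psi$ block diagonal, with first block $(1-\delta)Q+\delta I_n$ followed by the diagonal entries $\psi_{n+k}=2^{-k}$. Put

$$\lambda_i=t_i^{-2}\ \ (i\le m),\qquad \lambda_k=1-\delta k\ \ (m<k\le n),\qquad \lambda_{n+k}=\delta4^{-k}\ \ (k\ge1).$$

Let $X$ and $g$ be independent centred Gaussian elements with covariances $\mathbf\Gamma$ and $\Psi$, and let $Y=\langle g,X\rangle+N$ with independent noise. Claims 1 and 2 hold by construction, and claim 3 follows from Theorem 2.

As $\delta\to0$, the sequence $(\sqrt{\lambda_k}\langle\phi_k,g\rangle)_k$ converges in law in $\ell^2$ to $(Z_1,\dots,Z_n,0,\dots)$. The inequality in (11) defines a closed subset of $\ell^2$, and that in (12) defines an open one. By the portmanteau theorem, claim 4 holds for small $\delta$. □

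*Proof (Theorem 5)* By Lemma 1, it suffices to prove the inequalities for $\gamma(B_T)$ and $\gamma(B_S)$ under (1). Let $k=|T\setminus S|=|S\setminus T|$, and take $i\in S\setminus T$ with the smallest $\tau_i$. Then $k\tau_i\le\sum_j\tau_j$.

**(a)** Use Lemma 2 with $r_0=0$, followed by Lemma 3(a) and the Cauchy–Schwarz inequality:

$$\gamma(B_T)\le\frac6{25}\,\gamma(B_S)\left[3\,\mathbb E\exp\left(\frac{2(|N|+1)}5+\frac{(|N|+1)^2}{16}\right)\right]^{1/2}.$$

Since $|N|+1\le(N^2+3)/2$ and $(|N|+1)^2\le2N^2+2$, the exponent is at most $0.725+0.325N^2$. The expectation is thus at most $e^{0.725}/\sqrt{0.35}<3.5$. Finally, $\frac6{25}\sqrt{10.5}<\frac45$.

**(b)** Take $a$ from Lemma 3(b) and fix $b\in(a,1)$. Both

$$\sup_{t\ge0}\ t\,e^{a(t+1)^2/2-bt^2/2}\qquad\text{and}\qquad \mathbb E\Big(\sqrt{2+N^2}\,e^{a(|N|+1)^2/2+(1-b)N^2/2}\Big)$$

are finite. Lemmas 2 and 3(b) therefore give

$$\gamma(B_T)\le C_1\tau_i\Big(e^{br_0^2/2}+k\,e^{-(1-b)r_0^2/2}\Big)\gamma(B_S),$$

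with $C_1$ depending only on $\varepsilon$. For $r_0=\sqrt{2\log k}$, the bracket equals $2k^b$. Also $k\tau_i\le A(\tau)/2<1$, so

$$\tau_ik^b=(k\tau_i)^b\,\tau_i^{1-b}\le\tau_m^{1-b}.$$

Take $C=2C_1$ and $\eta=1-b$. □

*Proof (Corollary 1)* The hypothesis says that the model has gaps $\tau_1=\dots=\tau_m=\kappa^{-1/2}$. If $\kappa<4/\sin^2(\pi/2m)$, then $A(\tau)>\pi/2$, and Theorem 4 gives the lower bound. Theorem 3 gives $\kappa_1\le4$, and Theorem 5(a) gives $\kappa_m\le25m^2$.

Now fix $c>1$ and take $\kappa=(4cm/\pi)^2$. As $m\to\infty$, we have $A(\tau)\to\pi/(2c)<\pi/2$ and $\tau_m\to0$. Theorem 5(b), with a fixed $\varepsilon$, shows that $\kappa_m\le(4cm/\pi)^2$ for all large $m$. Let $c\downarrow1$ and combine this with the lower bound. □

*Proof (Theorem 6)* Let $u_k=(\cos(k\pi/3),\sin(k\pi/3))$. Let $z$ be standard normal in $\mathbb R^2$, and let $N_1,N_2,\dots$ be independent of each other and of $z$. For numbers $\delta_k\in(0,1)$ to be chosen, put

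$$\xi_k=\sqrt{1-\delta_k^2}\,\langle u_k,z\rangle+\delta_kN_k,\qquad g=\sum_k\sqrt{\psi_k}\,\xi_k\,\phi_k .$$

Then $g$ is Gaussian, with injective covariance and the prescribed coordinate variances. Take $X$ and $Y$ as in Theorem 4, using the given $\lambda_k$. The components are ranked by $\sigma_k|\xi_k|$.

For each $m$, choose $t>0$ with $\sum_{i\le m}G(t/\sigma_i)\le1/4$. Then choose $n_m\ge m$ with $\sum_{k>n_m}\sigma_k^2/t^2\le1/4$. By the union bound and Chebyshev's inequality, the best subset lies in $\{1,\dots,n_m\}$ with probability at least $1/2$. So some $T$ has $p(T)\ge2^{-n_m-1}$, whatever the $\delta_k$ are.

Among any three consecutive indices, one has $|\langle u_k,z\rangle|\le\|z\|/2$ and one has $|\langle u_k,z\rangle|\ge\sqrt3\|z\|/2$. For large $m$, the numbers $\sigma_{m-2},\dots,\sigma_{m+3}$ are within a factor $3/2<\sqrt3$ of each other. Hence

$$p(S_m)\le\mathbb P\Big(\min_{m-2\le k\le m}\sigma_k|\xi_k|\ge\max_{m<k\le m+3}\sigma_k|\xi_k|\Big),$$

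and the right side tends to zero as $\delta_{m-2},\dots,\delta_{m+3}$ tend to zero. It is at most $2^{-n_m}/m$ once these six numbers are below some positive threshold. Each $\delta_k$ is subject to at most six such constraints, so all of them can be met. The ratio in the theorem is then at most $2/m$ for large $m$. □
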